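# The learning horizon of finite assessments under partial exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a subject can learn from data if he judges finitely many countable sequences of finite-valued variables to be partially exchangeable, and assesses probabilities only for the first $n$ variables of each. Every consistent precise assessment of this kind fixes all inferences that involve $o(n^2)$ variables, up to a vanishing expected imprecision. For assessments generated by a regular prior, groups of comparable sizes and positive limiting frequencies, we find the limit of the updated natural extension as $n$ and the sample size $N$ grow. It is precise and Gaussian when $N\ll n^2$, a universal imprecise model when $N$ is proportional to $n^2$, and vacuous on an ellipsoid when $N\gg n^2$. The size of this ellipsoid is given exactly by zeros of Bessel functions. If the assessed probabilities have a tolerance $\epsilon$, with $\log n\ll\log(1/\epsilon)\ll n$, the transition moves to $n\log(1/\epsilon)$. None of these limits changes if the subject also specifies the entire prior of every proper subset of the groups, so they apply to sets of copulas as well.

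*Keywords:* Partial exchangeability; Natural extension; Lower previsions; Predictive inference; Sets of copulas; Bernstein–von Mises theorem

## 1. Introduction

This paper is about the inductive strength of a judgement of partial exchangeability. A subject who makes this judgement, and adds assessments about finitely many variables, is committed by coherence to certain inferences about all the others. We ask for which sample sizes these commitments are as informative as the inferences from a precise prior, and what is left of them afterwards.

De Bock, Van Camp, Diniz and de Cooman [1] showed that a partially exchangeable model is equivalent to a model for the polynomial gambles on a product of simplices. They pointed out that priors on this product are hard to assess, and suggested extending local expert assessments, or using sets of copulas. On the applied side, the main question they left open is whether conservative priors can give informative inferences. We answer it, asymptotically, for the most conservative prior that a finite assessment allows: its natural extension.

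The answer has three parts. First, a precise assessment about $n$ variables per group nearly determines the inferences about $N\ll n^2$ variables. This needs no regularity assumptions.

Secondly, under the regularity conditions of Section 4, learning stops at that point. For $N\gg n^2$, the posterior becomes vacuous on an ellipsoid that no longer shrinks. For instance, with $g$ binary groups of equal sizes, the lower and upper probabilities of a success in a group with observed frequency $\hat\theta$ are
$$
\hat\theta\mp(1+o(1))\,\frac{\pi\sqrt{g\,\hat\theta(1-\hat\theta)}}{n}.
$$
For $g\ge2$, this remains true when the marginal prior of every group is specified completely.

Thirdly, the quadratic horizon requires extremely accurate assessments. With a tolerance $\epsilon$ such that $\log n\ll\log(1/\epsilon)\ll n$, it drops to $n\log(1/\epsilon)$.

Exchangeable natural extension was studied in Refs. [2,3]. Posterior bounds over priors with given moments or marginals are familiar from robust Bayesian analysis [5–7], where the emphasis is on computing them for a given sample. For finely observed continuous variables, Owhadi, Scovel and Sullivan [8] showed that finite prior information can leave the posterior vacuous. It is also classical that $n$ moments locate a distribution to within order $1/n$ [9,10], and for one coin the constant $\pi$ above reflects the spacing of Gaussian quadrature nodes. This suggests the scale $n^2$. It does not, however, control lower and upper posteriors, because these condition on an improbable sample and optimise the prior after seeing it. A logarithmic extrapolation range occurs in a different problem, that of unseen species [11]. We know of no earlier determination of the limiting posterior models obtained here.

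Our methods come from approximation theory. The passage from polynomials to entire functions of exponential type is an established technique [12,13]. The extremal problem behind our ellipsoid is Logan's [14]. It was solved by Berdysheva [15] for boxes and by Gorbachev [16] for balls, with test functions that go back to Yudin [17]. Proposition 4 merely combines their arguments. The work lies in showing that natural extension converges to this problem, whatever the regular prior behind the assessment.

Section 2 introduces the models. Section 3 contains two results that hold without regularity. Section 4 presents the main theorem and its consequences for prediction, and Section 5 concludes. All proofs, together with the lemmas they need, are in Appendix A.

## 2. Finite assessments and their natural extension

### 2.1. Priors and polynomial gambles

We follow the notation of Ref. [1]. For each $i\in G:=\{1,\dots,g\}$, the variables $X_{i1},X_{i2},\dots$ take values in a set $\mathcal X_i$ with $d_i+1\ge2$ elements. We let $d:=\sum_id_i$, denote the simplex of mass functions on $\mathcal X_i$ by $\Sigma_i$, and put $\Sigma_G:=\times_i\Sigma_i$.

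For $n_G=(n_1,\dots,n_g)$, the space $\mathcal V^{n_G}$ consists of the polynomial gambles on $\Sigma_G$ of degree at most $n_i$ in $\theta_i$. It has as a basis the Bernstein gambles
$$
B_m(\theta)=\prod_{i\in G}\binom{n_i}{m_i}\prod_{a\in\mathcal X_i}(\theta_i)_a^{(m_i)_a},
$$
where $m$ ranges over the set $\mathcal N^{n_G}$ of count vectors. For $T\subseteq[0,\infty)^g$, we let $\mathcal V(T)$ be the sum of the spaces $\mathcal V^{k_G}$ over all integer vectors $k_G\in T$.

A *prior* is a Borel probability measure $\mu$ on $\Sigma_G$, and $\mu(p)$ denotes the integral of $p$. It induces a law $P_\mu$ for the variables, under which the count vector $m$ has probability $\mu(B_m)$. The coherent partially exchangeable lower previsions on the gambles of finite structure are exactly the lower envelopes of such laws [1, Theorem 23 and the discussion after it].

### 2.2. Natural extension and updating

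A *finite assessment* bounds the previsions of gambles that depend on the first $n_i$ variables of each group $i$. It is *consistent* if the set $\mathcal M$ of priors that satisfy it is non-empty. Its *natural extension* is then the lower envelope $\underline P$ of the laws $P_\mu$, $\mu\in\mathcal M$. The corresponding polynomial representation is $\underline R:=\inf_{\mu\in\mathcal M}\mu$. We write $\overline P$ and $\overline R$ for the conjugate upper previsions.

After observing $N_i$ variables in group $i$, with counts $m\in\mathcal N^{N_G}$, the upper posterior prevision of a continuous gamble $\phi$ on $\Sigma_G$ is
$$
\overline R(\phi|m):=\sup\Big\{\frac{\mu(\phi B_m)}{\mu(B_m)}:\mu\in\mathcal M,\ \mu(B_m)>0\Big\}.
$$
If $\underline R(B_m)>0$, this is the only coherent update [4, Section 6.4]. Lower posterior previsions, and the previsions $\underline P(\cdot|m)$ and $\overline P(\cdot|m)$ for future variables, are defined likewise. Throughout,
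$$
n:=\min_in_i\quad\text{and}\quad N:=\max_iN_i.
$$

We describe assessments by means of a reference prior $\mu_0$. For $\epsilon\ge0$, let
$$
\mathcal M(n_G,\epsilon):=\Big\{\mu:\sum_{m\in\mathcal N^{n_G}}|\mu(B_m)-\mu_0(B_m)|\le2\epsilon\Big\}.
$$
This says that every event about the first $n_G$ variables has a probability within $\epsilon$ of its value under $P_{\mu_0}$. Every consistent precise law for these variables arises in this way, with $\epsilon=0$.

We also consider the subset $\mathcal M^\circ(n_G,\epsilon)$ of priors that, in addition, have the same marginal as $\mu_0$ for every proper subset of the groups. Fixing the marginal prior of each single group, and allowing every copula that agrees with the finite assessment, gives a set between these two.

**Running example.** Two production lines turn out items that are sound or defective. A subject judges all $(n+1)^2$ possible pairs of defect counts among the first $n$ items of each line to be equally likely. His model is $\mathcal M((n,n),0)$, with $\mu_0$ uniform on the square. If he also adopts a uniform prior for each defect rate separately, it is $\mathcal M^\circ((n,n),0)$. □

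## 3. What a finite assessment determines

Split the first $N_G$ variables into observed and future ones. The *posterior imprecision* is the largest difference between the upper and lower posterior probability of an event about the future ones. We set it equal to one if the observation has lower probability zero.

**Theorem 1** *(Quadratic horizon).* *There is a constant $C$, depending only on the sets $\mathcal X_i$, with the following property. Let $\mu_0$ be any prior, let $\mathcal M=\mathcal M(n_G,0)$, and suppose that $1\le N\le n^2$. Then, with $o$ ranging over all outcomes of the first $N_G$ variables,*
$$
\sum_o\big[\overline P(o)-\underline P(o)\big]\le\Delta:=C\min\Big\{\frac{\sqrt N}{n},\ N^Ce^{-n^2/(2N)}\Big\}.\tag{1}
$$
*For every split of these variables, the expected posterior imprecision under each $P_\mu$, $\mu\in\mathcal M$, is at most $2\Delta$.*

Each term in Eq. (1) is optimised separately, which is what allows us to pass to conditional inferences. In the other direction, no finite assessment can locate most parameter values with an accuracy of smaller order than $1/n$, when the $n_i$ are comparable.

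**Proposition 2.** *Let $\mathcal M$ correspond to any consistent assessment about the first $n_G$ variables, and let $D:=\prod_i(n_i+1)^{d_i}$. There is a prior in $\mathcal M$ that, for every $\delta>0$ and all $\theta$ outside a set of volume at most $C\delta^d$, gives probability zero to the ball of radius $\delta D^{-1/d}$ around $\theta$. Here $C$ depends only on the sets $\mathcal X_i$.*

## 4. Limit theorems for natural extension

We now consider a sequence of assessments and samples. We suppress its index, and take all limits along it. The reference prior $\mu_0$ is fixed. We write $\hat\theta_i:=m_i/N_i$ for the observed frequencies, and make the following assumptions.

A1. $N\to\infty$, $N_i/N\to\tau_i>0$, and $\hat\theta$ converges to an interior point $\theta^*$ of $\Sigma_G$.

A2. $\mu_0$ is *regular*: it dominates a positive multiple of some product of Dirichlet distributions, and has a continuous density on a neighbourhood of $\theta^*$.

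### 4.1. The resolution of an assessment

What matters about an assessment is the range of polynomial degrees that it controls. Let $K\subseteq[0,\infty)^g$ be compact and convex, with non-empty interior, and such that $0\le u'\le u\in K$ implies $u'\in K$.

**Definition 1** *(Resolution).* The sets of priors $\mathcal M$ have *resolution* $(\ell,K)$, where $\ell\to\infty$, if for every $\delta\in(0,1)$:

R1. $|\mu(p)-\mu_0(p)|=o(\ell^{-d})$, uniformly over $\mu\in\mathcal M$ and $p\in\mathcal V((1-\delta)\ell K)$ with $\sup|p|\le1$;

R2. eventually, $\mathcal M$ contains every prior that agrees with $\mu_0$ on $\mathcal V((1+\delta)\ell K)$ and has the same marginal for every proper subset of the groups.

Let $I(u):=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$ for $u\in[0,1]$.

**Proposition 3.** *Suppose that $n\to\infty$, $n_i/n\to\nu_i<\infty$ and $\mathcal M^\circ(n_G,\epsilon)\subseteq\mathcal M\subseteq\mathcal M(n_G,\epsilon)$. Let $L:=\log(1/\epsilon)$. Then $\mathcal M$ has resolution $(\ell,K)$ in each of the following cases.*

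(a) *If $L/n\to\infty$, and in particular if $\epsilon=0$: $\ell=n$ and $K=\times_i[0,\nu_i]$.*

(b) *If $L/n\to\beta\in(0,\infty)$: $\ell=n$ and $K=\{u\in\times_i[0,\nu_i]:\sum_i\nu_iI(u_i/\nu_i)\le\beta\}$.*

(c) *If $L/\log n\to\infty$ and $L/n\to0$: $\ell=\sqrt{2nL}$ and $K=\{u\ge0:\sum_iu_i^2/\nu_i\le1\}$.*

### 4.2. The limit model

We write points of $\mathbb R^d$ as $x=(x_i)_{i\in G}$, with $x_i\in\mathbb R^{d_i}$, and let
$$
S:=\{\xi\in\mathbb R^d:(|\xi_i|)_{i\in G}\in K\}\quad\text{and}\quad q(x):=\sum_{i\in G}\tau_i|x_i|^2.
$$
The set $S$ is a symmetric convex body. The *spectrum* of a function $F$ is the support of its Fourier transform $\hat F(\xi)=\int e^{-\mathrm i\xi\cdot x}F(x)\,dx$.

**Definition 2** *(Limit model).* The set $\mathcal Q(S)$ consists of the non-negative measures $\Lambda$ on $\mathbb R^d$ such that every Schwartz function $F$ with spectrum in the interior of $S$ is $\Lambda$-integrable, with $\int F\,d\Lambda=\int F\,dx$.

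These measures cannot be told apart from Lebesgue measure at the frequencies inside $S$. They are related to the stealthy point processes of statistical physics [18]. They can have holes, and we measure the largest one by
$$
\rho^*:=\sup\{\rho:\Lambda(\{q<\rho\})=0\text{ for some }\Lambda\in\mathcal Q(S)\}.
$$
Let $j(k)$ be the first positive zero of the Bessel function $J_{k/2-1}$. Thus $j(1)=\pi/2$, $j(2)\approx2.405$ and $j(3)=\pi$.

**Proposition 4.** *We always have $0<\rho^*<\infty$. For the set $K$ in Proposition 3(a),*
$$
\rho^*=4\sum_{i\in G}\frac{\tau_i\,j(d_i)^2}{\nu_i^2}.
$$
*For the set $K$ in Proposition 3(c), if $\tau_i=\kappa\nu_i$ for some $\kappa$ and all $i$, then $\rho^*=4\kappa j(d)^2$.*

### 4.3. From a precise to a vacuous posterior

We measure deviations from the observed frequencies by
$$
z_i:=(\theta_i-\hat\theta_i)\big/\sqrt{\hat\theta_i},
$$
where the operations are componentwise. This vector is orthogonal to $\sqrt{\hat\theta_i}$. We identify that orthogonal complement with $\mathbb R^{d_i}$ through an arbitrary linear isometry, so that $z\in\mathbb R^d$.

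**Theorem 5** *(Limit of the updated natural extension).* *Assume A1 and A2, and let $\mathcal M$ have resolution $(\ell,K)$. Then eventually $\underline R(B_m)>0$, and the following hold for every continuous $\phi$ on $\mathbb R^d$ of at most polynomial growth.*

(i) *If $N/\ell^2\to0$, then*
$$
\overline R\big(\phi(\sqrt Nz)\,\big|\,m\big)\to\frac{\int\phi\,e^{-q/2}\,dx}{\int e^{-q/2}\,dx}.
$$

(ii) *If $N/\ell^2\to t\in(0,\infty)$, then*
$$
\overline R\big(\phi(\ell z)\,\big|\,m\big)\to\sup_{\Lambda\in\mathcal Q(S)}\frac{\int\phi\,e^{-tq/2}\,d\Lambda}{\int e^{-tq/2}\,d\Lambda}.
$$

(iii) *If $N/\ell^2\to\infty$, at any rate, then*
$$
\overline R\big(\phi(\ell z)\,\big|\,m\big)\to\max\{\phi(x):q(x)\le\rho^*\}.
$$

Lower previsions follow by conjugacy. Part (i) is a Bernstein–von Mises theorem that holds uniformly over $\mathcal M$, although $\mathcal M$ may contain finitely supported priors. Part (iii) says that the subject ends up sure that $\ell z$ lies in an ellipsoid, and completely ignorant about its position there. None of the three limits depends on $\mu_0$ or $\theta^*$.

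### 4.4. Consequences for predictive inference

Let $f$ be a non-constant gamble on the next variable of group $i$. Denote its sample mean by $\hat f$, and its standard deviation under $\theta_i^*$ by $\sigma$.

**Corollary 6.** *Under the assumptions of Theorem 5,*
$$
\sqrt N\,\big[\overline P(f|m)-\underline P(f|m)\big]\to0\quad\text{if and only if}\quad N/\ell^2\to0.
$$
*If $N/\ell^2\to\infty$, then $\overline P(f|m)-\hat f$ and $\hat f-\underline P(f|m)$ are both asymptotically equivalent to $\sigma\sqrt{\rho^*/\tau_i}\,/\ell$. This is in turn equivalent to*
$$
2\sigma\Big(\sum_{k\in G}\frac{N_k}{N_i}\,\frac{j(d_k)^2}{n_k^2}\Big)^{1/2}\tag{2}
$$
*in case (a) of Proposition 3, and to*
$$
\frac{2\sigma j(d)}{\sqrt{2n_i\log(1/\epsilon)}}\tag{3}
$$
*in case (c), provided that the $\tau_k$ are proportional to the $\nu_k$.*

So $\ell^2$ is the sample size at which imprecision catches up with sampling error. Beyond it, Eq. (2) shows that additional data from one group widen the predictions for the others.

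**Running example.** Let both defect frequencies tend to $1/2$. For $N\ll n^2$, the lower and upper probabilities that the next item on the first line is defective are $o(N^{-1/2})$ apart. For $N_1=N_2\gg n^2$, they are asymptotically at a distance $\pi/(\sqrt2\,n)$ from the observed frequency. If instead $N_2=8N_1$, this distance becomes $3\pi/(2n)$. The same is true if both defect rates have precise uniform priors, even though the data from the first line alone would then lead to a precise prediction. □

For a single coin, the transition in the probability of the data has a closed form.

**Corollary 7.** *In Theorem 5(ii), let $g=d=1$ and $K=[0,1]$. Then*
$$
\frac{\underline R(B_m)}{\mu_0(B_m)}\to\sum_{k\in\mathbb Z}(-1)^ke^{-k^2/(2t)}\quad\text{and}\quad\frac{\overline R(B_m)}{\mu_0(B_m)}\to\sum_{k\in\mathbb Z}e^{-k^2/(2t)}.
$$

## 5. Conclusions

Partial exchangeability lets a finite assessment take the place of a prior for samples much larger than the assessment itself. Under A1 and A2, and for comparable $n_i$, we have found how much larger: the horizon is $n^2$ for precise assessments, and $n\log(1/\epsilon)$ for tolerances in the range of Proposition 3(c). Beyond the horizon, the posterior is vacuous on an ellipsoid.

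The results also show where elicitation effort should go. The limits are governed by the assessments that involve all groups at once, and complete knowledge of the marginal priors does not improve them. To keep learning beyond the horizon, a set of copulas needs more information about the dependence between the groups.

Several questions remain. We have not treated frequencies on the boundary of $\Sigma_G$, numbers of groups or categories that grow with $n$, or the exact limit when $\log(1/\epsilon)=O(\log n)$. Theorem 5 holds for every $K$, but we have evaluated $\rho^*$ only in the two cases of Proposition 4.

## Appendix A. Proofs

The letters $C$ and $c$ denote positive constants whose values may change. They never depend on the index of the sequence.

Let $\mathbb S$ be the product of the unit spheres of the spaces $\mathbb R^{\mathcal X_i}$. Squaring all coordinates maps $\mathbb S$ onto $\Sigma_G$. It sends the uniform distribution $\omega$ to a product of Dirichlet$(\frac12,\dots,\frac12)$ distributions, which we also call $\omega$.

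An element of $\mathcal V^{k_G}$ becomes a polynomial on $\mathbb S$ of degree at most $2k_G$. Conversely, for such a polynomial $H$, the sum
$$
H^\Sigma(\theta):=\sum H(\pm\sqrt\theta)
$$
over all choices of coordinate signs belongs to $\mathcal V^{k_G}$.

The polynomials on $\mathbb S$ of degree at most $2k$ in each group form a rotation invariant space of dimension at most $C(k+1)^d$. The diagonal of its reproducing kernel is constant, and hence equal to this dimension. Therefore $\sup|p|^2\le C(k+1)^d\omega(p^2)$, which gives
$$
\sup|p|\le C(k+1)^d\,\omega(|p|)\quad\text{for all }p\in\mathcal V^{(k,\dots,k)}.\tag{A.1}
$$

For $y,y'\in\mathbb S$, let $\alpha_i$ be the angle between $y_i$ and $y_i'$. For integer $r\ge1$, we use the Jackson-type kernel
$$
\Phi_r(y,y'):=\prod_{i\in G}\Big(\frac{\sin(r\alpha_i/2)}{r\sin(\alpha_i/2)}\Big)^{4d+4}.
$$
It is a polynomial of degree $(2d+2)(r-1)$ in each $y_i$, and
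$$
0\le\Phi_r\le C(1+r|y-y'|)^{-4d-4},\qquad\Phi_r\ge\tfrac12\ \text{ if }|y-y'|\le c/r.\tag{A.2}
$$

The next lemma rests on the known spectrum of the Bernstein–Durrmeyer operator [19], whose short derivation we include.

**Lemma 8.** *Let $\bar n:=2+\max_in_i$. For integer vectors $0\le k_G\le n_G$, let*
$$
s(k_G):=\prod_{i\in G}\prod_{l=0}^{k_i-1}\Big(\frac{n_i-l}{n_i+|\mathcal X_i|/2+l}\Big)^{1/2}.
$$
*Let $T$ be a non-empty, downward closed set of non-negative integer vectors.*

(a) *Every $B_m$, $m\in\mathcal N^{n_G}$, is uniformly within $\bar n^C\max\{s(k_G):k_G\le n_G,\ k_G\notin T\}$ of an element of $\mathcal V(T)$, where $\max\emptyset:=0$.*

(b) *If $k_G\le n_G$ for all $k_G\in T$, then every $p\in\mathcal V(T)$ equals $\sum_mb(m)B_m$ with $|b|\le\bar n^C\sup|p|/\min_Ts$.*

**Proof.** The operator $Mp:=\sum_mB_m\,\omega(pB_m)/\omega(B_m)$ is self-adjoint on $L^2(\omega)$. Suppose first that $g=1$, and let $p$ be a monomial of degree $k\le n$. The formulas for Dirichlet moments and multinomial factorial moments give $Mp-s(k)^2p\in\mathcal V^{k-1}$. By self-adjointness, $M$ acts as multiplication by $s(k)^2$ on the orthogonal complement $\mathcal W_k$ of $\mathcal V^{k-1}$ in $\mathcal V^k$.

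For general $g$, taking tensor products gives orthogonal eigenspaces $\mathcal W_{k_G}$ with eigenvalues $s(k_G)^2$, and $\mathcal V(T)=\bigoplus_{k_G\in T}\mathcal W_{k_G}$. For $p\in\mathcal W_{k_G}$,
$$
\sum_m\frac{\omega(pB_m)^2}{\omega(B_m)}=s(k_G)^2\,\omega(p^2).\tag{A.3}
$$
Hence the projection of $B_m$ on $\mathcal W_{k_G}$ has $L^2$-norm at most $s(k_G)$. Summing over $k_G\notin T$ and using Eq. (A.1) proves (a).

For $p\in\mathcal W_{k_G}$, we also have $p=s(k_G)^{-2}Mp$. By Eq. (A.3), its coefficients satisfy $|b(m)|\le\omega(p^2)^{1/2}\omega(B_m)^{-1/2}/s(k_G)$. Now $\omega$ dominates a multiple of the uniform distribution on $\Sigma_G$, under which all count vectors are equally likely, so $\omega(B_m)\ge c\bar n^{-d}$. Summing over the orthogonal components of a general $p$ proves (b). □

**Proof of Theorem 1.** Outcomes with the same counts are equally likely under every $P_\mu$. The left-hand side of Eq. (1) therefore equals $\sum_{m\in\mathcal N^{N_G}}[\overline R(B_m)-\underline R(B_m)]$.

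For the exponential bound, apply Lemma 8(a) with $N_G$ in place of $n_G$ and $T=\{0,\dots,n\}^g$. Since $(1-u)/(1+u)\le e^{-2u}$, we have $s(k_G)\le e^{-n^2/(2N)}$ whenever some $k_i>n$. All priors in $\mathcal M$ agree on $\mathcal V(T)$, and there are at most $(N+1)^d$ count vectors, so the bound follows.

For the other bound, we may assume that $n\ge2d+2$, because otherwise the number of terms is bounded. Put $r:=\lfloor n/(2d+2)\rfloor$. Let $\Phi$ be $\Phi_r$, normalised to have $\omega$-integral one in $y'$, and let $W:=(1+r^2|y-y'|^2)^{d+1}$. Both $\Phi$ and $\Phi W$ have degree at most $n$ in each $y_i$. By Eq. (A.2), $\int\Phi W\,d\omega(y')\le C$.

Lift every prior to $\mathbb S$ by attaching independent fair signs to the coordinates of $\sqrt\theta$. The lifts of the priors in $\mathcal M$ agree on polynomials of degree at most $2n$ in each group. Define
$$
O_m(y'):=\sup_{y\in\mathbb S}\frac{|B_m(y)-B_m(y')|}{W(y,y')}.
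$$
For every $\mu\in\mathcal M$,
$$
\Big|\mu(B_m)-\iint\Phi\,B_m(y')\,d\omega(y')\,d\mu(y)\Big|\le\iint\Phi W\,O_m(y')\,d\omega(y')\,d\mu(y).
$$
Neither double integral depends on $\mu\in\mathcal M$. Consequently,
$$
\sum_m\big[\overline R(B_m)-\underline R(B_m)\big]\le C\sup_{y'}\sum_mO_m(y').\tag{A.4}
$$

Around any $y^0\in\mathbb S$, use the chart $y_i=(1-v_i\cdot v_i)^{1/2}y_i^0+v_i$, with $v_i\perp y_i^0$. It is holomorphic for small complex $v$, and there
$$
\sum_m|B_m|=\prod_{i\in G}\Big(\sum_a|(y_i)_a|^2\Big)^{N_i}\le\prod_{i\in G}(1+2|v_i|^2)^{N_i}\le e^{2N|v|^2}.
$$
Apply Cauchy's integral formula to each $B_m$ on a polydisc of radius $c/\sqrt N$, and sum over $m$. This gives $\sum_m\sup_U|\nabla B_m|\le C\sqrt N$ for every ball $U\subseteq\mathbb S$ of radius $c/\sqrt N$.

Since $\sqrt N\le Cr$, a ball of radius $C2^k/r$ is covered by $C2^{kd}$ such balls, for every $k\ge0$. Integrating along geodesics, we find
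$$
\sum_m\ \sup_{|y-y'|\le2^k/r}|B_m(y)-B_m(y')|\le C2^{k(d+1)}\sqrt N/r.
$$
We have $W\ge1$ everywhere, and $W\ge c2^{2k(d+1)}$ where $|y-y'|>2^{k-1}/r$. Summing over $k$ yields $\sum_mO_m(y')\le C\sqrt N/r$. With Eq. (A.4), this proves Eq. (1).

Finally, write $o=(o',o'')$, where $o'$ is the observed part, and let $\Delta(o'):=\sum_{o''}[\overline P(o)-\underline P(o)]$. Suppose that $\underline P(o')>0$. For $\mu,\mu'\in\mathcal M$ and a future event $A$,
$$
P_\mu(o')\,\big|P_\mu(A|o')-P_{\mu'}(A|o')\big|=\Big|\sum_{o''}\big(P_\mu(o)-P_{\mu'}(o)\big)\big(\mathbb I_A(o'')-P_{\mu'}(A|o')\big)\Big|\le\Delta(o').
$$
If $\underline P(o')=0$, then $P_\mu(o')\le\Delta(o')$. In both cases, $P_\mu(o')$ times the posterior imprecision is at most $2\Delta(o')$. Now sum over $o'$. □

**Proof of Proposition 2.** Membership of $\mathcal M$ depends only on the numbers $\mu(B_m)$, $m\in\mathcal N^{n_G}$. There are at most $D$ of them, and they sum to one. By Carathéodory's theorem, $\mathcal M$ contains a prior with at most $D$ support points. The balls of radius $\delta D^{-1/d}$ around these points have total volume at most $C\delta^d$. □

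**Proof of Proposition 3.** Let $E(k_G):=\sum_in_iI(k_i/n_i)$. By Stirling's formula, $\log s(k_G)=-E(k_G)+O(\log n)$, uniformly in $k_G\le n_G$. Fix $\delta\in(0,1)$. In each of the three cases, the following statements eventually hold:

- if $k_G\in(1-\delta)\ell K$, then $k_G\le n_G$ and $E(k_G)\le(1-\delta/2)L$;
- if $k_G\le n_G$ and $k_G\notin(1+\delta)\ell K$, then $E(k_G)\ge(1+\delta/2)L$.

In case (a), $E=O(n)$ and the second statement is void. In case (b), both follow because $I$ is convex and uniformly continuous, with $I(0)=0$. In case (c), they follow from $I(u)\ge u^2/2$ and $I(u)\sim u^2/2$ as $u\to0$.

By Lemma 8(b), the difference in R1 is at most $n^Ce^{-\delta L/2}$, and it is zero when $\epsilon=0$. Since $L/\log n\to\infty$, this is $o(\ell^{-d})$.

By Lemma 8(a), a prior as in R2 satisfies $\sum_m|\mu(B_m)-\mu_0(B_m)|\le\epsilon\,n^Ce^{-\delta L/2}$. It therefore eventually belongs to $\mathcal M^\circ(n_G,\epsilon)$. □

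**Proof of Proposition 4.** Let $u$ be real and smooth, with compact support in the interior of $S/2$. Then $F:=(\rho-q)|\hat u|^2$ is a Schwartz function with spectrum in the interior of $S$, and
$$
\int F\,dx=(2\pi)^d\Big(\rho\int u^2-\sum_i\tau_i\int|\nabla_iu|^2\Big).
$$
If this is positive, every $\Lambda\in\mathcal Q(S)$ charges $\{q<\rho\}$. So $\rho^*$ is at most the first Dirichlet eigenvalue of $-\sum_i\tau_i\nabla_i^2$ on $S/2$, and in particular it is finite. If $S$ is a product of balls of radii $\nu_i$, that eigenvalue is $4\sum_i\tau_ij(d_i)^2/\nu_i^2$.

For the lower bound, we use the following quadrature formula [20]. Let $\alpha>-1$, let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_\alpha$, and let $h$ be an even entire function of exponential type at most one that decreases rapidly on $\mathbb R$. Then
$$
\int_0^\infty h(s)s^{2\alpha+1}\,ds=2^{2\alpha+3}\sum_{l\ge1}\frac{\zeta_l^{2\alpha}}{J_\alpha'(\zeta_l)^2}\,h(2\zeta_l).
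$$
The weights are positive and grow polynomially. Apply this, with $\alpha=k/2-1$, to the spherical averages of Schwartz functions on $\mathbb R^k$ with spectrum in the unit ball. We obtain a measure in the limit model of the unit ball that is carried by the spheres of radii $2\zeta_l\ge2j(k)$.

Every $S$ lies in some ball, so scaling shows that $\rho^*>0$. For a product of balls, the product of the scaled measures belongs to $\mathcal Q(S)$, as one sees by integrating one group at a time. It is carried by the set where $|x_i|\ge2j(d_i)/\nu_i$ for all $i$, so it attains the upper bound.

In case (c), the substitution $x_i'=\sqrt{\nu_i}\,x_i$ turns $S$ into the unit ball of $\mathbb R^d$ and $q$ into $\kappa|x'|^2$. The result for a single ball then applies. □

**Lemma 9.** *Let $\Lambda\in\mathcal Q(S)$, and let $F$ be continuous and integrable.*

(a) *$\Lambda$ is non-zero and uniformly bounded on unit balls.*

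(b) *If the spectrum of $F$ lies in $\kappa S$ for some $\kappa<1$, then $\int F\,d\Lambda=\int F\,dx$.*

(c) *If the spectrum of $F$ lies in $S$, and $F\ge h$ for a continuous, rapidly decreasing $h$, then $\int h\,d\Lambda\le\int F\,dx$.*

**Proof.** For (a), apply Definition 2 to the translates of $|\hat u|^2$, with $u\ne0$ as in the previous proof.

For (b), choose a Schwartz function $\psi$ with spectrum in the interior of $S$ and $\hat\psi=1$ on $\kappa S$. Then $F=F*\psi$, and each translate of $\psi$ has $\Lambda$-integral one. Fubini's theorem applies because of (a).

For (c), part (b) gives $\int h(\kappa x)\,d\Lambda\le\kappa^{-d}\int F\,dx$. Let $\kappa\uparrow1$. □

From now on, we assume A1 and A2 and use $x:=\ell z$ as a coordinate on $\Sigma_G$. Its range eventually includes any given ball. For a prior $\mu$, let $\Lambda_\mu$ be $a$ times the distribution of $x$, where $a$ is chosen such that $\Lambda_{\mu_0}$ has density one at the origin. By A2, $c\ell^d\le a\le C\ell^d$, the density of $\Lambda_{\mu_0}$ tends to one locally uniformly, and
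$$
\Lambda_{\mu_0}(\{|x|\le R\})\le CR^d\quad\text{for all }R\ge1.\tag{A.5}
$$
Indeed, the density is bounded for $|x|\le c\ell$, and for larger $R$ we can use the total mass $a$.

Let $y^0:=\sqrt{\hat\theta}$. Then $c|x|/\ell\le|\sqrt\theta-y^0|\le|x|/\ell$ on $\Sigma_G$, and
$$
\sqrt\theta=y^0+x/(2\ell)+O(\ell^{-2})\quad\text{for bounded }x.\tag{A.6}
$$
Changing signs in $\sqrt\theta$ cannot decrease its distance to $y^0$, and makes that distance at least $c$.

**Lemma 10.** *Assume R1. Then Eq. (A.5) eventually holds for all $\Lambda_\mu$, $\mu\in\mathcal M$, with a common constant. Every sequence of such measures has a subsequence that converges vaguely to an element of $\mathcal Q(S)$.*

**Proof.** For the bound, it suffices to consider $R_0\le R\le c\ell$, with $R_0$ a large constant. Let $r:=\lfloor c\ell/R\rfloor$ and $p:=\Phi_r(\cdot,y^0)^\Sigma$. Then $p\in\mathcal V(\ell K/2)$. By Eq. (A.2), $p\ge\frac12$ for $|x|\le R$, and $0\le p\le C(1+|x|/R)^{-4d-4}$. By R1 and Eq. (A.5),
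$$
\Lambda_\mu(\{|x|\le R\})\le2a\mu(p)\le2a\mu_0(p)+o(1)\le CR^d.
$$
Vague subsequential limits therefore exist, and they obey the same bound. Let $\Lambda$ be one of them.

Take $\xi$ in a compact subset of the interior of $S$, and write $\xi_i=|\xi_i|e_i$ with unit vectors $e_i\perp y_i^0$. For $\delta>0$, let
$$
H(y):=\Phi_{\lceil\delta\ell\rceil}(y,y^0)\prod_{i\in G}\big(y_i\cdot y_i^0+\mathrm i\,y_i\cdot e_i\big)^{\lfloor2\ell|\xi_i|\rfloor}.
$$
If $\delta$ is small enough, depending only on the compact subset, the real and imaginary parts of $H^\Sigma$ eventually belong to $\mathcal V((1-\delta)\ell K)$. Each factor in the product has modulus at most one on $\mathbb S$, so $|H^\Sigma|\le C(1+\delta|x|)^{-4d-4}$. By Eq. (A.6), $H^\Sigma$ converges locally uniformly to $e^{\mathrm i\xi\cdot x}\Psi(\delta x)$, where
$$
\Psi(x):=\prod_{i\in G}\Big(\frac{\sin(|x_i|/4)}{|x_i|/4}\Big)^{4d+4}.
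$$
Now R1 and the growth bound give
$$
\int e^{\mathrm i\xi\cdot x}\Psi(\delta x)\,d\Lambda=\int e^{\mathrm i\xi\cdot x}\Psi(\delta x)\,dx.
$$
For $F$ as in Definition 2, integrate this identity against $\hat F(\xi)$ and let $\delta\downarrow0$. Dominated convergence yields $\int F\,d\Lambda=\int F\,dx$. □

For the converse direction, we assume R2 as well. Let $\delta\to0$ so slowly that R2 still holds. Let $\mathcal U$ be the linear span of $\mathcal V((1+\delta)\ell K)$ and of all polynomial gambles that do not depend on at least one of the $\theta_i$. Eventually, every prior that agrees with $\mu_0$ on $\mathcal U$ belongs to $\mathcal M$.

**Lemma 11.** *Consider gambles $p\in\mathcal U$ with $a\mu_0(|p|)\le C$. Along a subsequence, they converge in $L^1_{\mathrm{loc}}(\mathbb R^d)$ to a continuous integrable function $F$ with spectrum in $S$. If they are non-negative outside a fixed ball, then $\int F\,dx\le\liminf a\mu_0(p)$ along that subsequence.*

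**Proof.** By A2, there is an integer $b\ge0$ such that $\mu_0\ge c\gamma$. Here $\gamma=\bigotimes_i\gamma_i$ is the prior whose $\omega$-density is proportional to the $b$-th power of the product of all coordinates of $\theta$. Thus $\gamma(|p|)\le C\ell^{-d}$.

We first remove the terms that omit a group. Let $E_i$ denote integration over $\theta_i$ with respect to $\gamma_i$, and let $p':=\prod_i(1-E_i)p$. This operator annihilates every gamble that omits a group. Hence $p'\in\mathcal V((1+\delta)\ell K)$, and $\gamma(|p'|)\le C\ell^{-d}$.

The difference $p-p'$ is a sum of $2^g-1$ terms $p_*$. Each is independent of some $\theta_i$ and satisfies $\gamma(|p_*|)\le C\ell^{-d}$. For fixed $R$,
$$
\int_{|x|\le R}|p_*|\,dx\le C\ell^d\,\gamma(|p_*|)\,\gamma_i(\{|x_i|\le R\})\to0.
$$
So $p-p'\to0$ in $L^1_{\mathrm{loc}}$.

Next, multiply $p'$ by the $\omega$-density of $\gamma$, normalised to equal one at $\hat\theta$, and call the result $p''$. The multiplier is a polynomial of fixed degree that tends to one locally uniformly in $x$. We have $p''\in\mathcal V((1+o(1))\ell K)$ and $\omega(|p''|)\le C\ell^{-d}$, so $\sup|p''|\le C$ by Eq. (A.1). Bernstein's inequality on great circles bounds the gradient of $p''$ on $\mathbb S$ by $C\ell$.

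By the Arzelà–Ascoli theorem, a subsequence of the $p''$ converges locally uniformly in $x$ to a bounded continuous $F$. Then $p\to F$ in $L^1_{\mathrm{loc}}$, and $a\mu_0(|p|)\le C$ implies that $F$ is integrable.

To locate the spectrum of $F$, fix a unit vector $v\in\mathbb R^d$ and let $\lambda:=\max_{\xi\in S}\xi\cdot v$. Rotate each $y_i$ through the angle $s|v_i|/(2\ell)$ in the plane spanned by $y_i^0$ and $v_i$. Along any orbit, $p''$ is a bounded trigonometric sum in $s$, whose frequencies are at most
$$
(1+o(1))\max_{u\in K}\sum_iu_i|v_i|=(1+o(1))\lambda
$$
in absolute value. By Eq. (A.6), the orbit through a given $x$ converges locally uniformly to the line $x+sv$. So $s\mapsto F(x+sv)$ has spectrum in $[-\lambda,\lambda]$, in the sense of distributions. It is integrable for almost every $x\perp v$, and Fubini's theorem gives $\hat F(\xi)=0$ whenever $\xi\cdot v>\lambda$. Since $S$ is convex and $v$ is arbitrary, the spectrum of $F$ lies in $S$.

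For the last claim, note that for all large $R$,
$$
a\mu_0(p)\ge\int_{|x|\le R}p\,d\Lambda_{\mu_0}\to\int_{|x|\le R}F\,dx,
$$
and let $R\to\infty$. □

**Lemma 12.** *Assume R1 and R2.*

(a) *For every continuous $h$ with compact support and every $\Lambda\in\mathcal Q(S)$,*
$$
\liminf\ \sup_{\mu\in\mathcal M}\int h\,d\Lambda_\mu\ge\int h\,d\Lambda.
$$

(b) *Let $0<\rho<\rho^*$, and let $V\subseteq\{q<\rho\}$ be a ball. There is an $\eta>0$ such that, eventually, $\mathcal M$ contains a prior whose restriction to $\{q<\rho\}$ is exactly $\eta\,\mathbb I_V\mu_0$.*

**Proof.** (a) Pass to a subsequence along which the limit inferior is attained. By the Hahn–Banach and Riesz representation theorems,
$$
\max\{\mu(h):\mu=\mu_0\text{ on }\mathcal U\}=\inf\{\mu_0(p):p\in\mathcal U,\ p\ge h\}.
$$
We can therefore choose $p\in\mathcal U$ with $p\ge h$ and $a\mu_0(p)\le\sup_{\mu\in\mathcal M}\int h\,d\Lambda_\mu+1/\ell$. The right-hand side is bounded by Lemma 10, and the negative part of $p$ is at most $|h|$, so $a\mu_0(|p|)\le C$. Lemma 11 provides a limit $F\ge h$ whose integral is at most the limit inferior. Now apply Lemma 9(c).

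(b) Let $Z$ be the compact part of $\Sigma_G$ where $q\ge\rho$. We claim that, for some $\eta>0$, eventually
$$
\mu_0(p)-\eta\,\mu_0(\mathbb I_Vp)\ge0\quad\text{for all }p\in\mathcal U\text{ with }p\ge0\text{ on }Z.\tag{A.7}
$$
Suppose not. Then along a subsequence there are violating gambles $p$ for values $\eta\to0$. Normalise them by $a\mu_0(|p|)=1$, so that $\limsup a\mu_0(p)\le0$. Lemma 11 gives a limit $F$ with $\int F\,dx\le0$ and $F\ge0$ on $\{q\ge\rho\}$. The negative parts of the $p$ live on the bounded set $\{q<\rho\}$, and their $\Lambda_{\mu_0}$-integrals are at least $\frac12-o(1)$. Hence $F\ne0$.

Since $\rho<\rho^*$, some $\Lambda\in\mathcal Q(S)$ is carried by $\{q\ge\rho'\}$ for a $\rho'>\rho$. Fix $\kappa\in(0,1)$ with $\kappa^2\rho'>\rho$. For all small $v$, the function $F(\kappa x+v)$ is non-negative on the support of $\Lambda$. By Lemma 9(b), its $\Lambda$-integral is $\kappa^{-d}\int F\,dx\le0$, so it vanishes on that support. Varying $v$ shows that $F$ vanishes on an open set. But $F$ is analytic, because its spectrum is compact. So $F=0$, a contradiction.

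By Eq. (A.7), the left-hand side defines a positive linear functional on the restrictions of $\mathcal U$ to $Z$. These include the constants, so the functional extends to a non-negative measure $\mu'$ on $Z$. Then $\mu'+\eta\,\mathbb I_V\mu_0$ agrees with $\mu_0$ on $\mathcal U$, and is the required prior. □

**Proof of Theorem 5.** Let $t_\ell:=N/\ell^2$. The likelihood $B_m$ is proportional to $e^{-t_\ell q_\ell/2}$, where
$$
q_\ell:=2\ell^2\sum_{i\in G}\frac{N_i}{N}\,\mathrm{KL}(\hat\theta_i\,\|\,\theta_i)
$$
and $\mathrm{KL}$ is the Kullback–Leibler divergence. By Taylor's theorem, $q_\ell\to q$ locally uniformly in $x$. By Pinsker's inequality, $q_\ell\ge c|x|^2$ on all of $\Sigma_G$.

For every $\rho>\rho^*$, there is a $c>0$ such that, eventually,
$$
\Lambda_\mu(\{q<\rho\})\ge c\quad\text{for all }\mu\in\mathcal M.\tag{A.8}
$$
Otherwise, Lemma 10 would give an element of $\mathcal Q(S)$ that vanishes on $\{q<\rho\}$. In particular, eventually $\underline R(B_m)>0$.

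*Part (ii).* The functions $\phi\,e^{-t_\ell q_\ell/2}$ converge locally uniformly and have a common Gaussian bound. By the growth bound in Lemma 10, their tails contribute uniformly little to integrals with respect to the $\Lambda_\mu$. Choose priors that attain the upper posterior prevision up to $o(1)$, and extract vague limits from any subsequence. Numerators and denominators converge, and the limits of the denominators are positive. So the limit superior is at most the stated supremum.

Conversely, take $\Lambda\in\mathcal Q(S)$ and a number $\lambda$ below the corresponding ratio. Then $h:=(\phi-\lambda)e^{-tq/2}$ has a positive $\Lambda$-integral. Truncate $h$ continuously, using Lemmas 9(a) and 10 to bound the error, and apply Lemma 12(a). Eventually, some $\mu\in\mathcal M$ satisfies
$$
\int(\phi-\lambda)\,e^{-t_\ell q_\ell/2}\,d\Lambda_\mu>0.
$$
The upper posterior prevision then exceeds $\lambda$.

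*Part (i).* Since $\sqrt N=o(\ell)$, condition R1 also holds with $\ell$ replaced by $\sqrt N$ and $K$ replaced by any cube $[0,R]^g$. Apply Lemma 10 on this scale. Every vague limit has polynomial growth and agrees with Lebesgue measure on all Schwartz functions with compact spectrum. These functions are dense in the Schwartz space, so every limit is Lebesgue measure. The convergence argument of part (ii) now applies to any choice of priors in $\mathcal M$, and gives the Gaussian limit.

*Part (iii).* We start with an estimate. Let $\rho_1<\rho_2$, and consider priors $\mu\in\mathcal M$ with $\Lambda_\mu(\{q\le\rho_1\})\ge c$. Put $\delta:=(\rho_2-\rho_1)/3$. Eventually, $q_\ell\le\rho_1+\delta$ on $\{q\le\rho_1\}$, and $q_\ell\ge\rho_2-\delta$ on $\{q\ge\rho_2\}$. The posterior expectation of $(1+|\phi|)\mathbb I_{\{q\ge\rho_2\}}$ is then at most
$$
\frac{e^{-(t_\ell-1)(\rho_2-\delta)/2}\int(1+|\phi|)e^{-q_\ell/2}\,d\Lambda_\mu}{c\,e^{-t_\ell(\rho_1+\delta)/2}}\le Ce^{-t_\ell\delta/2}\to0.\tag{A.9}
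$$
By Eq. (A.8), this applies to all of $\mathcal M$ whenever $\rho_1>\rho^*$. Letting $\rho_2\downarrow\rho^*$ shows that the limit superior is at most $\max_{q\le\rho^*}\phi$.

Conversely, let $q(x_0)<\rho^*$. Choose a small ball $V$ around $x_0$ and numbers with $\sup_Vq\le\rho_1<\rho_2<\rho^*$. Take the priors of Lemma 12(b) for $\rho=\rho_2$. Their rescaled mass on $V$ stays bounded away from zero, and all their other mass lies in $\{q\ge\rho_2\}$. By Eq. (A.9), the limit inferior is at least $\inf_V\phi$. Shrink $V$ to $x_0$, and take the supremum over $x_0$. □

**Proof of Corollary 6.** Let $\hat\sigma\to\sigma$ be the standard deviation of $f$ under $\hat\theta_i$. The expectation of $f$ under $\theta_i$ equals $\hat f+z_i\cdot\big((f-\hat f)\sqrt{\hat\theta_i}\big)$. We choose the isometry such that this becomes $\hat f+\hat\sigma z_{i1}$, and apply Theorem 5 to $\phi(x)=\pm x_{i1}$.

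Part (i) gives the sufficiency of $N/\ell^2\to0$. Part (iii) gives the asymptotic equivalence, because $\max_{q\le\rho^*}x_{i1}=\sqrt{\rho^*/\tau_i}$. Eqs. (2) and (3) then follow from Proposition 4.

If $N/\ell^2\not\to0$, pass to a subsequence along which it tends to some $t\in(0,\infty]$. For $t=\infty$, the scaled imprecision diverges by what we have just shown. For finite $t$, the measures $(1\pm\sin(sx_{i1}))\,dx$ belong to $\mathcal Q(S)$ when $s$ is large. In part (ii), they give $x_{i1}$ non-zero posterior means of opposite signs, so the scaled imprecision has a positive limit. □

**Proof of Corollary 7.** As in the proof of Theorem 5(ii), Lemmas 10 and 12(a) show that the two ratios converge to the infimum and the supremum of
$$
\sqrt{t/(2\pi)}\int h\,d\Lambda\quad\text{over }\Lambda\in\mathcal Q([-1,1]),\qquad\text{where }h(x):=e^{-tx^2/2}.
$$
Carneiro, Littmann and Vaaler [21] construct integrable entire functions $F_-\le h\le F_+$ of exponential type at most one such that, in our scaling,
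$$
\int F_-\,dx=2\pi\sum_{k\in\mathbb Z}h(2\pi k+\pi)\quad\text{and}\quad\int F_+\,dx=2\pi\sum_{k\in\mathbb Z}h(2\pi k).
$$
Their spectra lie in $[-1,1]$, so by Lemma 9(c) these two numbers bound $\int h\,d\Lambda$. They are attained by the measures that put mass $2\pi$ on each point of $2\pi\mathbb Z+\pi$ and of $2\pi\mathbb Z$, respectively. Poisson's summation formula shows that both measures belong to $\mathcal Q([-1,1])$, and it turns the two normalised sums into the stated series. □
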